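\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\Bias{\operatorname{Bias}}
\def\Dev{\operatorname{Dev}}
\def\Var{\operatorname{Var}}
\def\TV{\operatorname{TV}}
\def\clip{\operatorname{clip}}
\def\Cc{{\mathscr C}}
\def\Rc{{\mathscr R}}
\def\Rb{{\mathbb R}}
\def\Eb{{\mathbb E}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}

\begin{document}

\begin{frontmatter}

\title{The exact trade-off between bias and mean absolute deviation in the supremum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Confidence bands are usually centered at an estimator with negligible bias, at the expense of the optimal rate. We determine how much of this loss is necessary. Consider the Gaussian white noise model with a regression function in a H\"older ball of arbitrary smoothness $\beta>0$, and let $\rho_n$ be the asymptotic minimax sup-norm risk. Among all estimators with worst-case bias at most $b\rho_n$, the smallest worst-case value of $E\|\wh f-E\wh f\|_\infty$ is shown to be
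\[
(1+o(1))\,\rho_n\max_{k=1,2,\ldots}\frac{2(k/2)^{2\beta/(2\beta+1)}-2b}{k}.
\]
This curve is piecewise linear and stays bounded as $b\to0$. Hence rate-optimal estimators with negligible bias exist. They are necessarily nonlinear, and the best of them exceed the minimax risk by the factor $2^{1/(2\beta+1)}$. The bias of a rate-optimal estimator can be of order $\rho_n(\log n)^{-\beta}$, but of no smaller order. We also find the order of the trade-off for bias levels between $n^{-1/2}$ and a small constant, and up to logarithmic factors for all smaller polynomial levels. The exact lower bound comes from a change of expectation inequality for random vectors that needs only first moments.
\end{abstract}

\end{frontmatter}

\section{Motivation}

A confidence band has to cover both the stochastic error and the bias of the estimator at its center. The usual way of dealing with the bias is to undersmooth until it is negligible, which gives up the optimal rate; see the discussions in \cite{HH13} and \cite{CCK14}. \cite{DSH23b} raise the question whether rate-optimal estimators with negligible bias exist. They propose to approach it through lower bounds on the mean absolute deviation (MAD) that hold for every estimator with small bias. Their theorem concerns the function value at one point. The width of a band, however, is governed by the supremum norm, and for this loss the trade-off has to our knowledge not been determined.

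We solve this problem for H\"older balls in the Gaussian white noise model, including the exact constant. The answer differs from what the known bias-variance bounds suggest. Starting from the minimax rate, the bias can be reduced by the factor $(\log n)^\beta$ without any effect on the order of the stochastic error. Beyond this point, the stochastic error has to grow. On the scale of the minimax risk, the optimal trade-off is a polygon, which affine estimators can reach only at isolated points. The exact minimax constant of \cite{Kor93} and \cite{Don94} corresponds to one of its edges.

Theorem \ref{thm.exact} gives the polygon and Theorem \ref{thm.rates} the rates at other bias levels. Two complementary results mark the limits of the phenomenon. It does not occur for $L^p$-loss with $2\le p<\infty$, and it does not occur for estimators that adapt to the smoothness.

\section{Summary of previous work on bias constraints and sup-norm estimation}

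For a linear functional $T$ on a convex class in the white noise model with noise level $n^{-1/2}$, let $\omega(t)$ be the supremum of $|Tf-Tg|$ over all $f,g$ in the class with $\|f-g\|_2\le t$. \cite{Low95} proves that an estimator with worst-case bias at most $B$ has worst-case standard deviation at least
\begin{equation}
\frac1{\sqrt n}\,\sup_{t>0}\frac{(\omega(t)-2B)_+}{t},
\label{eq.low}
\end{equation}
and that affine estimators are optimal. For the value of a $\beta$-H\"older function at a point and small $B$, this is of order
\[
v_n(B):=n^{-1/2}B^{-1/(2\beta)}.
\]
\cite{DSH23a} develop a general method for such bounds, based on inequalities that control the change of an expectation by variances. Among other results, they obtain the corresponding trade-off between integrated squared bias and integrated variance. In both problems, a negligible bias rules out the optimal rate.

The first-moment inequality of \cite{DSH23b} states that
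\begin{equation}
\tfrac15\big(1-H^2(P,Q)\big)^2|u-v|\le E_P|X-u|\vee E_Q|X-v|
\label{eq.dsh}
\end{equation}
for a real random variable $X$ and real numbers $u,v$, where $1-H^2(P,Q)$ is the Hellinger affinity. They deduce that a pointwise bias of order $n^{-\beta/(2\beta+1)}$ forces a MAD of at least this order. Since \eqref{eq.dsh} compares only two distributions, it does not detect the logarithmic factor in the sup-norm rate.

Without a constraint on the bias, the exact asymptotic minimax sup-norm risk was found by \cite{Kor93} for $\beta\le1$. \cite{Don94} extended it to all $\beta$ by relating it to an optimal recovery problem, and showed that a kernel estimator is asymptotically minimax. Density estimation and anisotropic classes are treated in \cite{KN99} and \cite{Ber04}. We take from this literature the calibration of the noise level, the optimal recovery constant and the use of many disjoint bumps as hypotheses.

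\section{A lower bound for the MAD of a random vector}

The following inequality compares each distribution with a mixture of its neighbors. Neighbors are described by a random pair $(\vartheta,\vartheta')$ of parameters, and $\Eb$ denotes the expectation over this pair. We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{lemma}\label{lem.abstract}
Let $(P_\theta:\theta\in\Theta)$ be a finite family of distributions, and let $\vartheta,\vartheta'$ be $\Theta$-valued random variables with the same marginal law. Set $Q_\theta:=\Eb[P_{\vartheta'}\mid\vartheta=\theta]$. Let $X$ be a random vector in a normed space $(\Rb^N,\|\cdot\|)$ that is integrable under every $P_\theta$. Then, for any vectors $(u_\theta)_{\theta\in\Theta}$ and $\Delta:=\max_{\theta,\theta'}\|u_\theta-u_{\theta'}\|$,
\[
\Eb\big\|E_{\vartheta'}[X]-u_\vartheta\big\|
\le \Eb\,E_\vartheta\|X-u_\vartheta\|+\Delta\,\Eb\TV(P_\vartheta,Q_\vartheta).
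\]
\end{lemma}

\begin{proof}
By Jensen's inequality, the left-hand side is at most $\Eb\int\|X-u_\vartheta\|\,dQ_\vartheta$. Decompose $\|X-u_\theta\|=U+V_\theta$ with $U:=\min_{\theta'}\|X-u_{\theta'}\|$. Equality of the marginals gives $\Eb Q_\vartheta=\Eb P_\vartheta$. As $U$ does not depend on $\theta$, it follows that $\Eb\int U\,dQ_\vartheta=\Eb\int U\,dP_\vartheta$. The triangle inequality gives $0\le V_\theta\le\Delta$, and so $\int V_\theta\,dQ_\theta\le\int V_\theta\,dP_\theta+\Delta\TV(P_\theta,Q_\theta)$. Adding the two parts proves the claim.
\end{proof}

The difficulty with first moments is that $X$ can shift its expectation by taking very large values on a rare event. In the proof, these values are absorbed by $U$, which has the same average under both families of measures. This is why the MAD appears with the factor one, as is needed for exact constants.

For two distributions that are swapped by $(\vartheta,\vartheta')$, with centering at the means, the lemma reads
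\[
\big(1-\TV(P,Q)\big)\|E_PX-E_QX\|\le\tfrac12E_P\|X-E_PX\|+\tfrac12E_Q\|X-E_QX\|.
\]
By Le Cam's inequality $1-\TV\ge\frac12(1-H^2)^2$, this contains the mean-centered case of \eqref{eq.dsh}.

\section{Application to sup-norm estimation in the Gaussian white noise model}

The data are $dY_x=f(x)\,dx+n^{-1/2}dW_x$, $x\in[0,1]$, with $W$ a standard Brownian motion. Their law is denoted by $P_f$. Fix $\beta,R>0$. Let $\ell$ be the largest integer strictly below $\beta$, and put $\alpha:=\beta-\ell$ and $r:=2\beta/(2\beta+1)$. For an interval $I$, write $\|g\|_I$ for the $L^2(I)$-norm and
\[
[g]_I:=\sup_{x,y\in I,\,x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^\alpha}.
\]
As in \cite{DSH23b}, the parameter space is
\[
\Cc^\beta(R):=\Big\{f:[0,1]\to\Rb\ :\ \sum_{i\le\ell}\|f^{(i)}\|_\infty+[f]_{[0,1]}\le R\Big\}.
\]

An estimator $\wh f$ is a jointly measurable function of the data and of $x$, such that $\wh f(x)$ is integrable for all $x$ and all $f\in\Cc^\beta(R)$. The norm $\|\cdot\|_\infty$ is the supremum over all $x\in[0,1]$, and outer expectations are used if it is not measurable. For $1\le q<\infty$, set
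\[
\Bias(\wh f):=\sup_{f\in\Cc^\beta(R)}\|E_f\wh f-f\|_\infty,\qquad
\Dev_q(\wh f):=\sup_{f\in\Cc^\beta(R)}\big(E_f\|\wh f-E_f\wh f\|_\infty^q\big)^{1/q}.
\]
Thus $\Dev_1$ is the worst-case MAD and $\Dev_2$ plays the role of the standard deviation. The objects of interest are
\[
M_{n,q}(B):=\inf_{\Bias(\wh f)\le B}\Dev_q(\wh f),\qquad
\Rc_n(B):=\inf_{\Bias(\wh f)\le B}\ \sup_{f\in\Cc^\beta(R)}E_f\|\wh f-f\|_\infty.
\]

Let $\kappa:=\sup\{g(0):[g]_\Rb\le1,\ \|g\|_\Rb\le1\}$ be the optimal recovery constant. Define $\eps_n,h_n,\rho_n>0$ by
\[
\eps_n^2=\frac{2\log n}{(2\beta+1)n},\qquad Rh_n^{\beta+1/2}=\eps_n,\qquad
\rho_n=\kappa Rh_n^\beta=\kappa R^{1-r}\eps_n^r.
\]
Then $\rho_n\asymp(\log n/n)^{\beta/(2\beta+1)}$ is the asymptotic minimax risk of Korostelev and Donoho. For $b\ge0$, put
\[
\Lambda(b):=\max_{k=1,2,\ldots}\frac{2^{1-r}k^r-2b}{k}.
\]
The ratios are eventually positive and tend to zero, so the maximum exists and is positive. Moreover, $\Lambda$ is $2$-Lipschitz.

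\begin{thm}\label{thm.exact}
Let $\beta,R>0$, $1\le q<\infty$ and $0\le b<\infty$. If $B_n/\rho_n\to b$ and $B_n(\log n)^\beta/\rho_n\to\infty$, then
\[
\frac{M_{n,q}(B_n)}{\rho_n}\to\Lambda(b)
\qquad\text{and}\qquad
\frac{\Rc_n(B_n)}{\rho_n}\to\max\big\{1,\ 2^{1/(2\beta+1)}-b\big\}.
\]
\end{thm}

The second condition on $B_n$ matters only for $b=0$, and Theorem \ref{thm.rates} shows that the power of the logarithm cannot be improved. For $b=0$, both limits equal $2^{1/(2\beta+1)}$. This is the exact price of a negligible bias. The theorem also shows that the smallest bias of an asymptotically minimax estimator is $(2^{1/(2\beta+1)}-1+o(1))\rho_n$. For Lipschitz functions, one can thus either attain the minimax risk with a bias of about $26\%$ of it, or make the bias negligible and increase the risk by about $26\%$.

Formula \eqref{eq.low} and the definition of $\Lambda$ have the same form, except that the distance between two hypotheses is now restricted to integer multiples of $\eps_n$. To see the reason, note that the sup-norm reacts only to the largest local excursion of the noise, which has $L^2$-size $\eps_n$. An estimator may respond steeply to small perturbations of the data, provided that its total response to a perturbation of size $\eps_n$ is limited. The optimal response is a staircase. This is not available to affine estimators $\wh f(x)=a(x)+\int K_x\,dY$.

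\begin{prop}\label{prop.affine}
If $\wh f_n$ is affine and $\Bias(\wh f_n)\le(b+o(1))\rho_n$, then
\[
\liminf_{n\to\infty}\frac{\Dev_1(\wh f_n)}{\rho_n}\ge\sup_{t>0}\frac{2^{1-r}t^r-2b}{t}
=r\Big(\frac{1-r}{b}\Big)^{1/(2\beta)},
\]
where the right-hand side is infinite for $b=0$.
\end{prop}

For $b>0$, the unique maximizer is $t=2(b/(1-r))^{1/r}$. Unless this number is an integer, affine estimators are strictly suboptimal.

We prove the lower bounds first. Both directions use a localized form of the optimal recovery problem.

\begin{lemma}\label{lem.local}
We have $0<\kappa<\infty$, and the following statements hold.

(i) For every $\gamma\in(0,1)$, there is a compactly supported $G$ with $[G]_\Rb\le1$, $\|G\|_\Rb\le1$ and $G(0)\ge\gamma\kappa$.

(ii) For every $\eta>0$, there is an $m\ge1$, not depending on $n$, with the following property. If $f,g\in\Cc^\beta(R)$, $[x-mh_n,x+mh_n]\subseteq I\subseteq[0,1]$ and $t=\|f-g\|_I/\eps_n$, then
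\[
|f(x)-g(x)|\le\rho_n\big(2^{1-r}t^r+\eta(1+t)\big).
\]
\end{lemma}

\begin{proof}
Taylor's formula and the equivalence of norms on polynomials of degree at most $\ell$ give
\begin{equation}
\max_{i\le\ell}\,\sup_I|g^{(i)}|\le C([g]_I+\|g\|_I)
\label{eq.interp}
\end{equation}
for intervals $I$ of length one, and therefore for all longer intervals. Thus $\kappa<\infty$, and a smooth bump shows $\kappa>0$. Rescaling the argument and the values of $g$ yields
\begin{equation}
|g(0)|\le\kappa[g]_\Rb^{1-r}\|g\|_\Rb^r.
\label{eq.scaling}
\end{equation}
Let $\chi:\Rb\to[0,1]$ be smooth, with support in $(-1,1)$ and $\chi(0)=1$. For $m\ge1$ and a function $g$ on $I_m=[-m,m]$, let $g_m:=g\,\chi(\cdot/m)$, extended by zero. Expand an increment of $g_m^{(\ell)}$ by the Leibniz rule. Apart from the increment of $g^{(\ell)}$ multiplied by a value of $\chi$, each term contains a derivative or an increment of $\chi(\cdot/m)$. Hence, by \eqref{eq.interp},
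\begin{equation}
[g_m]_\Rb\le[g]_{I_m}+Cm^{-\alpha}\big([g]_{I_m}+\|g\|_{I_m}\big),\quad
\|g_m\|_\Rb\le\|g\|_{I_m},\quad g_m(0)=g(0).
\label{eq.cutoff}
\end{equation}
For (i), apply this to a near-maximizer in the definition of $\kappa$, take $m$ large and divide by $1+2Cm^{-\alpha}$.

For (ii), the function $z\mapsto(f-g)(x+h_nz)/(Rh_n^\beta)$ has seminorm at most $2$ and $L^2$-norm at most $t$ on $I_m$. By \eqref{eq.scaling} and \eqref{eq.cutoff},
\[
\frac{|f(x)-g(x)|}{\rho_n}\le\big(2+Cm^{-\alpha}(2+t)\big)^{1-r}t^r
\le2^{1-r}t^r+(Cm^{-\alpha})^{1-r}(2+t).
\]
It remains to choose $m$ large.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm.exact}]
It suffices to treat $q=1$. The first two steps are written for a general width $w$ and bias bound $B$, as they are used again later.

\emph{Step 1: hypotheses.} Fix $\gamma\in(0,1)$ and take $G$ from Lemma \ref{lem.local}(i), with support in $[-m,m]$. Put $S:=2m+1+(2\sup|G^{(\ell)}|)^{1/\alpha}$. For small $w>0$, let $N:=\lfloor1/(Sw)\rfloor-1$ and $x_j:=jSw$, $j=1,\ldots,N$. For an integer $k\ge1$, define
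\[
g_j:=\gamma Rw^\beta G\Big(\frac{\cdot-x_j}{w}\Big),\qquad
f_\theta:=\sum_{j=1}^N\Big(\frac{2\theta_j}k-1\Big)g_j,\qquad\theta\in\{0,\ldots,k\}^N.
\]
The supports of the $g_j$ lie in $[0,1]$ and are at least $(S-2m)w$ apart. By the choice of $S$, any combination of the $g_j$ with coefficients in $[-1,1]$ has seminorm at most $\gamma R$. Its derivatives of order $0,\ldots,\ell$ are $O(w^\alpha)$. It thus belongs to $\Cc^\beta(R)$ once $w$ is below a constant that does not depend on $k$ or $n$. The height of a bump and the standardized size of one step in $\theta_j$ satisfy
\begin{equation}
A:=g_j(x_j)\ge\gamma^2\kappa Rw^\beta,\qquad
\mu:=\frac{2\sqrt n}k\|g_j\|_2\le\frac{2\gamma R\sqrt n\,w^{\beta+1/2}}k.
\label{eq.Amu}
\end{equation}

\emph{Step 2: the random pair.} Let $\vartheta$ have independent coordinates, with mass $1/(2k)$ at $0$ and at $k$, and mass $1/k$ at each of $1,\ldots,k-1$. Independently, draw $J$ uniformly from $\{1,\ldots,N\}$. Obtain $\vartheta'$ from $\vartheta$ by moving coordinate $J$ to a uniformly chosen neighbor in $\{0,\ldots,k\}$. Given $J$ and the other coordinates, $(\vartheta_J,\vartheta'_J)$ is uniform on the $2k$ ordered pairs of neighbors. In particular, $\vartheta$ and $\vartheta'$ have the same law.

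Let $\Bias(\wh f)\le B$. Write $P_\theta:=P_{f_\theta}$, $X:=(\wh f(x_j))_{j\le N}$ and $u_\theta:=E_\theta X$, and equip $\Rb^N$ with the maximum norm. As $\theta_j$ runs from $0$ to $k$ with the other coordinates fixed, the $j$-th entry of $u_\theta$ moves from at most $-A+B$ to at least $A-B$. Each of the $k$ steps is equally likely, and therefore
\begin{equation}
\Eb\|u_{\vartheta'}-u_\vartheta\|\ge\frac{2A-2B}k,\qquad\Delta\le2A+2B.
\label{eq.telescope}
\end{equation}
Under $P_\theta$, the variables $Z_j:=\sqrt n\,\|g_j\|_2^{-1}\int g_j\,(dY-f_\theta\,dx)$ are independent and standard normal. By Girsanov's formula,
\begin{equation}
\frac{dQ_\theta}{dP_\theta}=\frac1N\sum_{j=1}^NL_j,
\label{eq.LR}
\end{equation}
where $L_j$ is one of the two variables $\exp(\pm\mu Z_j-\mu^2/2)$ or their average.

\emph{Step 3: total variation.} Fix $k$ and take $w=(k/2)^{2/(2\beta+1)}h_n$. Then $n\eps_n^2\sim2\log N$, and \eqref{eq.Amu} gives, for large $n$,
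\[
2A\ge\gamma^22^{1-r}k^r\rho_n,\qquad A=O(\rho_n),\qquad\mu^2\le2\gamma\log N.
\]
We use the truncated second moment argument from signal detection, see \cite{IS03}. Choose $p\in(1,2]$ with $p\gamma<1$. By convexity,
\[
N^{1-p}E_\theta L_j^p\le N^{1-p}e^{p(p-1)\mu^2/2}\le N^{-(p-1)(1-p\gamma)}=:\zeta_n\to0.
\]
Both $N^{-1}E_\theta[L_j^2\mathbf 1(L_j\le N)]$ and $E_\theta[L_j\mathbf 1(L_j>N)]$ are at most $\zeta_n$. The $L_j$ are independent with mean one, so $2\TV(P_\theta,Q_\theta)\le\sqrt{\zeta_n}+2\zeta_n$ for every $\theta$.

\emph{Step 4: conclusion.} Lemma \ref{lem.abstract} and \eqref{eq.telescope} with $B=B_n$ yield
\[
\liminf_{n\to\infty}\frac{M_{n,1}(B_n)}{\rho_n}\ge\frac{\gamma^22^{1-r}k^r-2b}k.
\]
Let $\gamma\uparrow1$ and maximize over $k$.

For the risk, take $k=1$ and apply Lemma \ref{lem.abstract} with $u_\theta=(f_\theta(x_j))_{j\le N}$ instead. Its left-hand side is at least $2A-B_n$, which gives $\liminf\Rc_n(B_n)/\rho_n\ge2^{1-r}-b$.

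The remaining bound is the classical one. Take $k=2$ and the uniform prior on $\{0,2\}^N$. If $\|\wh f-f_\theta\|_\infty<A$, the signs of the $\wh f(x_j)$ identify $\theta$. No rule identifies $\theta$ with average probability above $\Phi(\mu)^N$, where $\Phi$ is the standard normal distribution function. Since $\mu^2\le2\gamma\log N$, this probability tends to zero. The worst-case risk is thus at least $(1-o(1))\gamma^2\rho_n$, and we let $\gamma\uparrow1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.affine}]
Fix $t>0$. Use Steps 1 and 2 with $k=1$ and $w=(t/2)^{2/(2\beta+1)}h_n$, so that $2A\ge\gamma^22^{1-r}t^r\rho_n$. Apply Lemma \ref{lem.abstract} to the distributions $P_{f_\theta/t}$, with centering at the means. The functions $f_\theta/t$ need not lie in $\Cc^\beta(R)$. This is harmless, because for an affine estimator the law of $X-E_fX$ does not depend on $f$. The mean is affine in $f$, so both bounds in \eqref{eq.telescope} are divided by $t$. The standardized step size is at most $\gamma\sqrt n\eps_n$, and Step 3 applies. Hence $\Dev_1(\wh f_n)\ge(2A-2b\rho_n)/t-o(\rho_n)$. Let $\gamma\uparrow1$ and maximize over $t$.
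\end{proof}

The upper bounds start from a projection estimator. For $1/\delta\in\mathbb N$, split $[0,1]$ into cells of length $\delta$. Let $\Pi_\delta$ be the $L^2$-projection onto the functions that are polynomials of degree at most $\ell$ on each cell. With an orthonormal basis $(e_i)$ of this space, put
\[
\ol f_\delta:=\sum_ie_i\int e_i\,dY=\Pi_\delta f+\xi_\delta.
\]
Then $\sqrt n\,\xi_\delta$ is a standard Gaussian vector in the range of $\Pi_\delta$. Taylor's formula and rescaling to a unit cell show that, for some $C_0=C_0(\beta,R)$, all $f\in\Cc^\beta(R)$ and all $x$ in a cell $I$,
\begin{equation}
\|f-\Pi_\delta f\|_\infty\le C_0\delta^\beta,\qquad
|\xi_\delta(x)|\le C_0\delta^{-1/2}\|\xi_\delta\|_I,\qquad
\Var\xi_\delta(x)\le\frac{C_0^2}{n\delta}.
\label{eq.proj}
\end{equation}
A union bound over the cells gives
\begin{equation}
\big(E\|\xi_\delta\|_\infty^q\big)^{1/q}\lesssim\sqrt{\frac{\log(2/\delta)}{n\delta}}.
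\label{eq.supnoise}
\end{equation}
For the finer resolution levels, write
\begin{equation}
\delta_j:=2^{-j}\delta,\qquad D_j:=\ol f_{\delta_j}-\ol f_{\delta_{j-1}},\qquad
d_j:=E_fD_j,\qquad a_j:=C_0(1+2^\beta)\delta_j^\beta,
\label{eq.levels}
\end{equation}
so that $\|d_j\|_\infty\le a_j$. Let $\clip_\tau(y):=(-\tau)\vee(y\wedge\tau)$.

The next lemma removes the bias of $\ol f_\delta$ without paying the logarithm in \eqref{eq.supnoise}.

\begin{lemma}\label{lem.correct}
For every $B>0$ and $1/\delta\in\mathbb N$, there is an estimator $\wh c_{\delta,B}$ such that $\Bias(\ol f_\delta+\wh c_{\delta,B})\le B$ and, for all data,
\[
\|\wh c_{\delta,B}\|_\infty\le C\big(\delta^\beta+v_n(B)\big),\qquad C=C(\beta,R).
\]
\end{lemma}

\begin{proof}
Let $J\ge0$ be the smallest integer with $3a_J\le B$. If $J=0$, take $\wh c_{\delta,B}=0$. Otherwise $\delta_J\asymp B^{1/\beta}$. The standard deviation of $D_j(x)$ is at most $s_j:=2C_0(n\delta_j)^{-1/2}$. Define
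\[
t_j:=\sqrt{2(\beta+1)(J-j)\log2},\qquad\tau_j:=a_j+s_jt_j,\qquad
\wh c_{\delta,B}(x):=\sum_{j=1}^J\clip_{\tau_j}\big(D_j(x)\big).
\]
Since $s_j=2^{-(J-j)/2}s_J$, we have $\sum_j\tau_j\lesssim\delta^\beta+s_J\lesssim\delta^\beta+v_n(B)$.

Let $Z$ be standard normal and $0\le\sigma\le s_j$. The function $d\mapsto d-E\clip_{\tau_j}(d+\sigma Z)$ vanishes at zero. For $|d|<a_j$, its derivative is $P(|d+\sigma Z|>\tau_j)\le e^{-t_j^2/2}$. Clipping therefore changes the mean of $D_j(x)$ by at most $a_je^{-t_j^2/2}=2^{-(J-j)}a_J$. As $\ol f_\delta+\sum_{j\le J}D_j=\ol f_{\delta_J}$, the total bias is at most $C_0\delta_J^\beta+2a_J\le B$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm.exact}]
Fix $\eta\in(0,1)$ and take $m$ from Lemma \ref{lem.local}(ii). Constants $C_\eta$ may depend on $\eta$, but not on $n$, $x$ or $f$. All $o(1)$ terms are uniform in $x$ and $f$.

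\emph{Step 1: the staircase.} Choose $K$ such that $2s^r+\eta s\le\eta+Ks$ for all $s\ge0$. Put $\lambda:=\Lambda(b)+\eta$ and
\[
\varphi(t):=\min_{k=0,1,2,\ldots}\big\{\lambda k+K(t-k)_+\big\},\qquad t\ge0.
\]
This function is nonnegative and nondecreasing. It is subadditive because $(t+t'-k-k')_+\le(t-k)_++(t'-k')_+$. The choices $k=0$ and $k=1$ give
\begin{equation}
\varphi(t)\le Kt,\qquad\varphi(t)\le\lambda+K(t-1)_+.
\label{eq.phiupper}
\end{equation}
For every integer $k\ge0$, we have $2^{1-r}k^r\le2b+\Lambda(b)k$. With $s=(t-k)_+$, this implies
\[
2^{1-r}t^r+\eta(1+t)\le2^{1-r}k^r+2s^r+\eta(1+k+s)\le2(b+\eta)+\lambda k+Ks.
\]
Minimizing over $k$, we find
\begin{equation}
2^{1-r}t^r+\eta(1+t)\le2(b+\eta)+\varphi(t).
\label{eq.philower}
\end{equation}

\emph{Step 2: local noise levels.} Let $\delta:=1/\lceil1/(\nu h_n)\rceil$ for a constant $\nu\in(0,1]$. Call $x$ interior if its cell has at least $\lceil mh_n/\delta\rceil$ cells on each side. In this case, let $I_x$ be the union of its cell and the $\lceil mh_n/\delta\rceil$ nearest cells on each side. Otherwise, call $x$ a boundary point and let $I_x$ be its cell. The number of cells in $I_x$ and the number of boundary cells are bounded in $n$, and $I_x$ has length at most $(2m+3)h_n$. By \eqref{eq.proj}, we can fix $\nu$ so small that
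\begin{equation}
C_0\delta^\beta\le\eta\rho_n,\qquad K\|f-\Pi_\delta f\|_{I_x}\le\eta\eps_n
\qquad\text{for all }f\in\Cc^\beta(R)\text{ and all }x.
\label{eq.nu}
\end{equation}
Put $T_x:=\|\xi_\delta\|_{I_x}/\eps_n$. Then $|\xi_\delta(x)|\le C_\eta\rho_nT_x$ by \eqref{eq.proj}. The variable $\sqrt n\eps_nT_x$ is the length of a standard Gaussian vector of bounded dimension. Gaussian concentration provides a sequence $o_n\to0$ with
\begin{equation}
P(T_x>t+o_n)\le e^{-n\eps_n^2t^2/2}=n^{-t^2/(2\beta+1)},\qquad t\ge0.
\label{eq.tail}
\end{equation}
Thus all moments of $T_x$ tend to zero, and so do those of the maximum of $T_x$ over the boundary points. For large $n$, there are at most $1/\delta\le n^{1/(2\beta+1)}$ different sets $I_x$. Hence $P(\max_xT_x>1+t+o_n)\le n^{-2t/(2\beta+1)}$, and all moments of $(\max_xT_x-1)_+$ tend to zero as well.

\emph{Step 3: the estimator.} We use the extension formula of \cite{McS34}, with the staircase as modulus of continuity. For interior $x$ and $y\in L^2[0,1]$, let
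\[
F_x(y):=\inf_{g\in\Cc^\beta(R)}\Big\{g(x)+(b+\eta)\rho_n+\rho_n\,\varphi\big(\|y-g\|_{I_x}/\eps_n\big)\Big\}.
\]
For $f\in\Cc^\beta(R)$ and $y,y'\in L^2[0,1]$,
\begin{equation}
|F_x(f)-f(x)|\le(b+\eta)\rho_n,\qquad
|F_x(y)-F_x(y')|\le\rho_n\,\varphi\big(\|y-y'\|_{I_x}/\eps_n\big).
\label{eq.F}
\end{equation}
Indeed, the choice $g=f$ bounds $F_x(f)$ from above, while Lemma \ref{lem.local}(ii) and \eqref{eq.philower} bound it from below. The second inequality holds since $\varphi$ is nondecreasing and subadditive.

Define $\wt f(x):=F_x(\ol f_\delta)$ for interior points and $\wt f(x):=\ol f_\delta(x)$ for boundary points. This estimator is continuous in $\ol f_\delta$. It is also continuous in $x$ on each cell, because $\Cc^\beta(R)$ is equicontinuous. Define the deterministic function $f^*$ by $f^*(x):=F_x(f)$ for interior points and $f^*(x):=f(x)$ for boundary points. By \eqref{eq.nu} and \eqref{eq.F}, we have $\|f^*-f\|_\infty\le(b+\eta)\rho_n$ and
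\begin{equation}
\frac{|\wt f(x)-f^*(x)|}{\rho_n}\le
\begin{cases}
\eta+\varphi(T_x),&x\text{ interior},\\
\eta+C_\eta T_x,&x\text{ a boundary point}.
\end{cases}
\label{eq.pathwise}
\end{equation}
Step 2 and the first bound in \eqref{eq.phiupper} give $\|E_f\wt f-f^*\|_\infty\le(\eta+o(1))\rho_n$. Step 2 and the second bound give $(E_f\|\wt f-f^*\|_\infty^q)^{1/q}\le(\eta+\lambda+o(1))\rho_n$. Consequently,
\begin{equation}
\Bias(\wt f)\le(b+2\eta+o(1))\rho_n,\qquad
\Dev_q(\wt f)\le(\Lambda(b)+3\eta+o(1))\rho_n.
\label{eq.prelim}
\end{equation}
If $b>0$, take $\eta<b/3$ and run the construction with $b-3\eta$ in place of $b$. The bias is then eventually below $B_n$, and $\limsup M_{n,q}(B_n)/\rho_n\le\Lambda(b)+9\eta$. Let $\eta\downarrow0$.

\emph{Step 4: the case $b=0$.} With $\wt f$ constructed for $b=0$, set
\[
\wh f:=\wt f+\clip_{4\eta\rho_n}\big(\ol f_\delta-\wt f\big)+\wh c_{\delta,B_n/2}.
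\]
By \eqref{eq.nu}, \eqref{eq.F} and \eqref{eq.pathwise}, we have $|\ol f_\delta(x)-\wt f(x)|\le(3\eta+C_\eta T_x)\rho_n$. Together with \eqref{eq.tail}, this shows that for some $c=c(\eta)>0$,
\[
E_f\big|\wh f(x)-\ol f_\delta(x)-\wh c_{\delta,B_n/2}(x)\big|
\le\rho_nE(C_\eta T_x-\eta)_+=O(\rho_nn^{-c})=o(B_n).
\]
By Lemma \ref{lem.correct}, $\Bias(\wh f)\le B_n$ for large $n$. Since $n\rho_n^{2+1/\beta}\asymp\log n$,
\begin{equation}
\frac{v_n(B)}{\rho_n}\asymp\Big(\frac{\rho_n}{B(\log n)^\beta}\Big)^{1/(2\beta)},
\label{eq.vn}
\end{equation}
and so $v_n(B_n/2)=o(\rho_n)$. Lemma \ref{lem.correct} and \eqref{eq.nu} now give $\|\wh f-\wt f\|_\infty\le(C\eta+o(1))\rho_n$ for all data, with $C$ independent of $\eta$. By \eqref{eq.prelim}, $\Dev_q(\wh f)\le(\Lambda(0)+(3+2C)\eta+o(1))\rho_n$. Let $\eta\downarrow0$.

\emph{Step 5: the risk.} Put $b_0:=2^{1-r}-1$ and suppose that $b\le b_0$. By concavity of $k\mapsto k^r$, every integer $k\ge1$ satisfies
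\[
2^{1-r}k^r-2b\le2^{1-r}-2b+(k-1)(2-2^{1-r})\le k(2^{1-r}-2b).
\]
Thus $\Lambda(b)=2^{1-r}-2b$, and $\Rc_n(B_n)\le B_n+M_{n,1}(B_n)=(2^{1-r}-b+o(1))\rho_n$. If $b>b_0$, then eventually $\Rc_n(B_n)\le\Rc_n(b_0\rho_n)\le(1+o(1))\rho_n$.
\end{proof}

\section{The trade-off away from the minimax scale}

We now let the bias bound range from a small constant down to an arbitrary negative power of $n$.

\begin{thm}\label{thm.rates}
Let $\beta,R>0$ and $1\le q<\infty$. There is a $c>0$ such that, for all large $n$ and uniformly in $B$,
\[
M_{n,q}(B)\asymp
\begin{cases}
v_n(B)\sqrt{\log(1/B)},&\rho_n\le B\le c,\\
\rho_n,&\rho_n(\log n)^{-\beta}\le B\le\rho_n,\\
v_n(B),&n^{-1/2}\le B\le\rho_n(\log n)^{-\beta}.
\end{cases}
\]
Moreover, let $D>1/2$ be fixed and $\ol v_n(B):=v_n(n^{-1/2})\vee B^{1-1/(2\beta)}$. For all large $n$ and uniformly in $n^{-D}\le B\le n^{-1/2}$,
\[
\ol v_n(B)\lesssim M_{n,1}(B)\lesssim(\log n)^2\,\ol v_n(B).
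\]
\end{thm}

In particular, estimators with bias at most $B_n$ and worst-case risk $O(\rho_n)$ exist if and only if $B_n\gtrsim\rho_n(\log n)^{-\beta}$.

The change at the parametric rate is a feature of the MAD. For $q\ge2$, the third line remains valid for all smaller $B$, by \eqref{eq.low} and Lemma \ref{lem.correct}. For $q=1$ and $\beta\ge1/2$, reducing the bias from $n^{-1/2}$ to any fixed power of $1/n$ costs at most a logarithmic factor.

The lower bounds for small $B$ already hold in the $L^2$-norm.

\begin{prop}\label{prop.L2}
There is a $c=c(\beta,R)>0$ such that the following holds for $0<B\le cn^{-\beta/(2\beta+1)}$. If $\|E_f\wh f-f\|_2\le B$ for all $f\in\Cc^\beta(R)$, then
\[
\sup_{f\in\Cc^\beta(R)}E_f\|\wh f-E_f\wh f\|_2\ge cB^{-1/(2\beta)}\big(n^{-1/2}\wedge B\big).
\]
\end{prop}

For $L^p$-loss with $2\le p<\infty$, the minimax rate is $n^{-\beta/(2\beta+1)}$. By the proposition, an $L^p$-bias of smaller order forces an $L^p$-MAD of larger order. Among the norms with $2\le p\le\infty$, the supremum norm is therefore the only one that admits rate-optimal estimators with negligible bias.

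\begin{proof}[Proof of Proposition \ref{prop.L2}]
Call the supremum $M$ and assume that it is finite. Take the bumps $g_j$ from the lower bound proof of Theorem \ref{thm.exact}, with $\gamma=1/2$. For $s\in\{-1,1\}^N$, let $f_s:=\frac12\sum_js_jg_j$. The norm $\sigma:=\|f_s\|_2\asymp w^\beta$ does not depend on $s$. Choose $w\asymp B^{1/\beta}$ such that $\sigma\ge2B$, and put
\[
a:=\sigma\sqrt{n/N},\qquad v:=a\vee N^{-1/2}.
\]
If $c$ is small, then $f_s,2f_s\in\Cc^\beta(R)$ and $v\le1/36$.

Let $e_j:=g_j/\|g_j\|_2$ and $U_j:=\sqrt n\int e_j\,dY$. For $i=1,2$, let $\ol P_i$ be the uniform mixture of the $P_{if_s}$, with expectation $\ol E_i$. Then
\[
\frac{d\ol P_i}{dP_0}=\prod_{j=1}^Ne^{-i^2a^2/2}\cosh(iaU_j).
\]
In the first mixture, the posterior mean of $s_j$ is $\tanh(aU_j)$. The bias bound gives $E_{f_s}\langle\wh f,f_s\rangle\ge\sigma^2-\sigma B\ge\sigma^2/2$. Average over $s$ and apply the Cauchy--Schwarz inequality. With $V:=(N^{-1}\sum_j\tanh^2(aU_j))^{1/2}$, this yields
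\begin{equation}
\frac\sigma2\le\ol E_1\Big[\frac1{\sqrt N}\sum_j\tanh(aU_j)\langle\wh f,e_j\rangle\Big]
\le\ol E_1\big[V\|\wh f\|_2\big].
\label{eq.V}
\end{equation}
Large values of $V$ can be controlled by the second mixture. For $t=\tanh u$, we have $\cosh(2u)/\cosh u=(1+t^2)/\sqrt{1-t^2}\ge e^{t^2}$. Since $a\le v$ and $Nv^2\ge1$, it follows that on $\{V>2v\}$,
\[
\frac{d\ol P_2}{d\ol P_1}\ge\exp\Big(N\big(V^2-\tfrac32a^2\big)\Big)\ge\frac{V^2}{v^2}-\frac12\ge\frac Vv.
\]
Thus $V\le2v+v\,d\ol P_2/d\ol P_1$ everywhere. Also, $\ol E_i\|\wh f\|_2\le M+2\sigma+B\le M+3\sigma$. Now \eqref{eq.V} gives $\sigma/2\le3v(M+3\sigma)$. Since $v\le1/36$,
\[
M\ge\frac{\sigma}{12v}=\frac{\sqrt N}{12}\big(n^{-1/2}\wedge\sigma\big).
\]
The claim follows from $N\asymp B^{-1/\beta}$ and $\sigma\ge2B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rates}]
\emph{The range $\rho_n\le B\le c$.} For the upper bound, use $\ol f_\delta$ with $1/\delta=\lceil(C_0/B)^{1/\beta}\rceil$, together with \eqref{eq.proj} and \eqref{eq.supnoise}.

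For the lower bound, return to Steps 1 and 2 of the lower bound proof of Theorem \ref{thm.exact}, with $\gamma=1/2$. Choose $w\asymp B^{1/\beta}$ such that $A=2B$, and let
\[
k:=\Big\lceil2R\sqrt n\,w^{\beta+1/2}/\sqrt{\log N}\Big\rceil.
\]
Then $\mu^2\le\log N$. Since $B\ge\rho_n$, the expression inside the ceiling is bounded away from zero, so $k$ is of the same order as this expression.

Let $\Omega_\theta:=\{dQ_\theta/dP_\theta\le5\}$, and let $\theta'$ be a neighbor of $\theta$ in coordinate $j$. Under $P_{\theta'}$, the $L_i$ in \eqref{eq.LR} with $i\ne j$ still have mean one. Hence $N^{-1}\sum_{i\ne j}L_i\le4$ with probability at least $3/4$. Furthermore, $L_j\le\exp(\mu|Z|+\mu^2/2)$ for a standard normal $Z$, so $L_j\le N$ whenever $|Z|\le\frac12\sqrt{\log N}$. If $c$ is small, then $N$ is large and $P_{\theta'}(\Omega_\theta)\ge1/2$. Therefore,
\[
\tfrac12\Eb\|u_{\vartheta'}-u_\vartheta\|
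\le\Eb\,E_{\vartheta'}\|X-u_{\vartheta'}\|+\Eb\int_{\Omega_\vartheta}\|X-u_\vartheta\|\,dQ_\vartheta
\le6\Dev_1(\wh f).
\]
By \eqref{eq.telescope}, $\Dev_1(\wh f)\ge B/(6k)\gtrsim\sqrt{\log N/(nw)}\asymp v_n(B)\sqrt{\log(1/B)}$.

\emph{The range $n^{-1/2}\le B\le\rho_n$.} In view of \eqref{eq.vn}, we have to show $M_{n,q}(B)\asymp\rho_n\vee v_n(B)$. The upper bound follows from \eqref{eq.supnoise} and Lemma \ref{lem.correct} with $1/\delta=\lceil1/h_n\rceil$. Theorem \ref{thm.exact} gives $M_{n,q}(B)\ge M_{n,1}(\rho_n)\gtrsim\rho_n$. If $B$ is in the range of Proposition \ref{prop.L2}, we also get $M_{n,q}(B)\gtrsim v_n(B)$. Otherwise, $v_n(B)\lesssim n^{-\beta/(2\beta+1)}\lesssim\rho_n$.

\emph{The range $n^{-D}\le B\le n^{-1/2}$.} For the lower bound, apply Proposition \ref{prop.L2} with the two bias bounds $B$ and $n^{-1/2}$.

For the upper bound, we reweight each resolution level so that it behaves as if it were observed with less noise. Use \eqref{eq.levels} with $1/\delta=\lceil n^{1/(2\beta)}\rceil$, and let $J\ge0$ be the smallest integer with $C_0\delta_J^\beta\le B/2$. Then $J\lesssim\log n$. Fix $1\le j\le J$. As the projections are nested, $D_j=d_j+Z/\sqrt n$, where $Z$ is a standard Gaussian vector in a subspace of $L^2[0,1]$ of some finite dimension $p$. By \eqref{eq.supnoise}, $E\|Z\|_\infty\lesssim\sqrt{(\log n)/\delta_j}$. For $u>0$, put
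\[
W_u:=(1+u)^{-p/2}\exp\Big(\frac{nu\|D_j\|_2^2}{2(1+u)}\Big),\qquad
z:=\frac n2\|d_j\|_2^2,\qquad z_0:=na_j^2\ge2z.
\]
Completing the square in the Gaussian density gives, for nonnegative or linear $\psi$,
\begin{equation}
E_f\Big[W_u\,\psi\Big(\frac{D_j}{1+u}\Big)\Big]
=e^{uz}\,E\,\psi\Big(d_j+\frac Z{\sqrt{n(1+u)}}\Big).
\label{eq.tilt}
\end{equation}

The unknown factor $e^{uz}$ is removed by a signed average over $u$. Let $\mathcal J$ be the Bessel function of the first kind of order one. It is bounded and satisfies $\int_0^\infty|\mathcal J(t)|\,t^{-1}dt<\infty$. Termwise integration of its power series gives
\[
\int_0^\infty e^{-su}\sqrt{y/u}\,\mathcal J(2\sqrt{yu})\,du=1-e^{-y/s},\qquad s,y>0.
\]
With $K:=(D+1)\log n$, define
\[
\wt D_j:=D_j\int_0^\infty e^{-z_0u}\sqrt{\frac{Kz_0}u}\,\mathcal J\big(2\sqrt{Kz_0u}\big)\frac{W_u}{1+u}\,du.
\]
The integral converges for all data, since $W_u\le\exp(n\|D_j\|_2^2/2)$. Apply \eqref{eq.tilt} with $\psi=\|\cdot\|_\infty$ and substitute $t=2\sqrt{Kz_0u}$. This gives
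\[
E_f\|\wt D_j\|_\infty
\le a_j\int_0^\infty|\mathcal J(t)|\,e^{-t^2/(8K)}\Big(1+\frac{2\sqrt K\,E\|Z\|_\infty}t\Big)dt
\lesssim\delta_j^{\beta-1/2}\log n.
\]
In particular, Fubini's theorem applies, and \eqref{eq.tilt} yields $E_f\wt D_j=(1-e^{-Kz_0/(z_0-z)})d_j$. Thus $\|E_f\wt D_j-d_j\|_\infty\le a_jn^{-D-1}$.

For large $n$, the estimator $\wh f:=\ol f_\delta+\sum_{j=1}^J\wt D_j$ therefore has bias at most $B$. For $1\le j\le J$, we have $B^{1/\beta}\lesssim\delta_j\le n^{-1/(2\beta)}$ and hence $\delta_j^{\beta-1/2}\lesssim\ol v_n(B)$. Together with \eqref{eq.supnoise},
\[
\Dev_1(\wh f)\lesssim v_n(n^{-1/2})\sqrt{\log n}+J\,\ol v_n(B)\log n\lesssim(\log n)^2\,\ol v_n(B).\qedhere
\]
\end{proof}

\section{Further remarks on adaptation and confidence bands}

All estimators above use $\beta$ and $R$. The minimax sup-norm rate itself can be attained without knowing $\beta$, so one may ask whether a negligible bias can be achieved adaptively as well. It cannot. The following first-moment variant of the constrained risk argument of \cite{BL96} shows that a polynomially faster rate at the zero function already brings the bias back.

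\begin{prop}
Suppose that $\sup_{f\in\Cc^\beta(R)}E_f\|\wh f_n-f\|_\infty=O(\rho_n)$ and $E_0\|\wh f_n\|_\infty=O(\rho_nn^{-a})$ for some $a>0$. Then $\liminf_n\Bias(\wh f_n)/\rho_n>0$.
\end{prop}

\begin{proof}
Take $G$ from Lemma \ref{lem.local}(i) with $\gamma=1/2$. Let $g:=\frac R4w^\beta G((\cdot-\frac12)/w)$ with $w=\nu h_n$, where the constant $\nu>0$ is so small that $n\|g\|_2^2\le\frac a2\log n$. For large $n$, both $g$ and $2g$ belong to $\Cc^\beta(R)$. The densities $p_f=dP_f/dP_0$ satisfy $p_g=e^{n\|g\|_2^2/2}\sqrt{p_0p_{2g}}$. For $X=\wh f_n(1/2)$, the Cauchy--Schwarz inequality gives
\[
E_g|X|\le n^{a/4}\sqrt{E_0|X|\,E_{2g}|X|}=O(\rho_nn^{-a/4}).
\]
Since $g(1/2)\asymp\rho_n$, the claim follows.
\end{proof}

The proposition applies to every estimator that is also rate-optimal on a H\"older ball of higher smoothness. This is in line with the nonexistence of adaptive confidence statements, see \cite{Low97}.

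For known $\beta$ and $R$, Theorem \ref{thm.exact} and Markov's inequality give honest bands of the optimal order of width whose center has negligible bias. The loss in rate caused by undersmoothing is thus due to the use of linear estimators. These bands are not narrower than bands that combine a minimax estimator with an explicit bias bound, since the second limit in Theorem \ref{thm.exact} shows that a negligible bias increases the sup-norm risk by a constant factor.

Two questions are left open. We have not determined exact constants in the first and third ranges of Theorem \ref{thm.rates} away from the minimax scale, nor at $B\asymp\rho_n(\log n)^{-\beta}$. Below the parametric rate, the upper and lower bounds for the MAD differ by the factor $(\log n)^2$.

\end{document}
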